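# KKT Limit Points of the Hyperbolic Augmented Lagrangian Method for Generalized Nash Equilibrium Problems under Quasinormality and Hölder Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the hyperbolic augmented Lagrangian (HALA) method for generalized Nash equilibrium problems, whose multipliers are updated multiplicatively and without safeguards. Mallma Ramirez, Navarro Rojas and Ramos proved that a feasible limit of the whole sequence of iterates is a KKT point under approximate gradient projection (AGP) regularity or under strong quasinormality.

We prove that ordinary quasinormality suffices when the constraint gradients are locally Hölder continuous and the abstract constraint sets are convex or prox-regular. If the iterates are bounded and quasinormality holds at all their limit points, then every feasible limit point is a KKT point. If the iterates also converge, their limit is feasible. The multipliers may be unbounded in this setting, but they grow at most like a power of the logarithm of the penalty parameter. Examples show that the KKT conclusion can fail for $C^1$ constraints, and that it can fail for $C^\infty$ constraints if quasinormality is weakened to an error bound.

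**Keywords:** Generalized Nash equilibrium; hyperbolic augmented Lagrangian; quasinormality; unbounded multipliers; global convergence.

## 1 Introduction

In a generalized Nash equilibrium problem, both the cost and the feasible set of a player depend on the decisions of the others. There are $N$ players, and player $\nu$ solves

$$\text{minimize}_{x^\nu}\ f^\nu(x)\quad\text{subject to}\quad g_i^\nu(x)\le 0,\ i=1,\dots,m_\nu,\quad x^\nu\in C_\nu. \tag{GNEP}$$

Here $x=(x^\nu,x^{-\nu})\in\mathbb R^n$, the functions $f^\nu$ and $g_i^\nu$ are $C^1$, and $C_\nu$ is closed. We put $C=C_1\times\dots\times C_N$.

Mallma Ramirez, Navarro Rojas and Ramos [12] adapted the HALA method [5, 14] to (GNEP). Their main result on it, [12, Theorem 6.1], assumes that the whole sequence of iterates converges to a feasible point. That point is then an AGP point, and it is a complementary approximate KKT (CAKKT) point if the penalty parameters or the multipliers stay bounded. The KKT conditions follow from the associated regularity conditions, or from *strong* quasinormality [12, Proposition 6.8]. For nonlinear programming, Birgin, Haeser, Maculan and Ramirez [5] likewise use strong quasinormality to treat methods without safeguards.

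More is known for the safeguarded quadratic method, which was extended to games in [11]. Ordinary quasinormality gives bounded multipliers and KKT limit points, both in nonlinear programming [1] and in games [7]. In nonlinear programming with locally Lipschitz gradients an error bound is already enough [2]; see [10] for composite problems. These proofs use that a large multiplier belongs to a constraint violated at the current iterate. In HALA a large multiplier records past violations, which may have occurred at different iterations for different constraints.

Our contributions, collected in Theorem 4.1 and Section 5, are the following.

1. Every feasible limit point of HALA is an AGP point. Convergence of the whole sequence is not needed.

2. Suppose that the constraint gradients are locally Hölder continuous, the sets $C_\nu$ are convex or prox-regular, the iterates are bounded, and ordinary quasinormality holds at all their limit points. Then every feasible limit point is a KKT point, and the iterates approaching it form a CAKKT sequence. If the iterates converge, their limit is feasible.

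3. Under the same assumptions, the multipliers are bounded by a power of the logarithm of the penalty parameter. This estimate drives the proof of item 2, because the multipliers can be unbounded.

4. The KKT conclusion can fail if Hölder continuity is dropped, if quasinormality is replaced by an error bound, or if quasinormality is required only at the limit point in question.

Several ingredients have precedents. Producing multipliers with controlled signs from an auxiliary penalized problem goes back to the enhanced Fritz John theory [3, 9]. Keeping the multipliers small relative to the penalty parameter underlies [4, 8], where the algorithm is designed to enforce it. Here we prove that the unmodified method has this property. Our count of iterations between penalty increases is of the kind used in [6]. The new tools are the complementarity estimate of Lemma 3.2 and the potential function of Lemma 4.1.

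Section 2 recalls the stationarity concepts and the algorithm. Section 3 derives the consequences of quasinormality that we need. Section 4 contains the convergence analysis, Section 5 the examples, and Section 6 some final remarks.

**Notation.** We write $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$. The norm $\|\cdot\|$ is Euclidean, and $\mathbb B_r(y)$ is a closed ball. A *limit point* is the limit of a subsequence. The letter $c$ denotes positive constants that do not depend on the iteration index and may change from line to line.

## 2 Basic results and preliminaries

We denote by $N_Y(y)$ the limiting normal cone to a closed set $Y$. Its graph is closed, and $-\nabla\Psi(y)\in N_Y(y)$ whenever $y$ is a local minimizer of a $C^1$ function $\Psi$ on $Y$; see [13, Chapter 6].

**Definition 2.1** ([12]). Let $\bar x$ be feasible. It is a *KKT point* if for every $\nu$ there is $\lambda^\nu\ge0$ with

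$$0\in\nabla_{x^\nu}f^\nu(\bar x)+\sum_i\lambda_i^\nu\nabla_{x^\nu}g_i^\nu(\bar x)+N_{C_\nu}(\bar x^\nu),\qquad \lambda_i^\nu g_i^\nu(\bar x)=0\quad\forall i.$$

Suppose that $x^k\to\bar x$ in $C$, and that multipliers $\lambda^{\nu,k}\ge0$ satisfy this inclusion at $x^k$ up to an error tending to zero. The sequence is an *AGP-GNEP sequence* if $\lambda_i^{\nu,k}g_i^\nu(x^k)^-\to0$ for all $i,\nu$. It is a *CAKKT-GNEP sequence* if $\lambda_i^{\nu,k}g_i^\nu(x^k)\to0$ for all $i,\nu$. The limit $\bar x$ is then called an AGP-GNEP or CAKKT-GNEP point.

By [12, Theorem 4.1], *AGP-GNEP regularity* at $\bar x$ means that AGP-GNEP implies KKT at $\bar x$ for all $C^1$ objectives. CAKKT-GNEP regularity is characterized in the same way.

Put

$$\varphi(t)=t+\sqrt{1+t^2}-1,\qquad h(t)=\varphi'(t)=1+\frac{t}{\sqrt{1+t^2}}.$$

The function $h$ is an increasing bijection from $\mathbb R$ onto $(0,2)$. The hyperbolic augmented Lagrangian of player $\nu$ is

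$$L_H^\nu(x,\lambda;\rho)=f^\nu(x)+\frac1\rho\sum_i\bigl(1+\varphi(\rho\lambda_ig_i^\nu(x))\bigr).$$

The following is Algorithm 1 of [12], with the iteration index shifted by one.

**Algorithm 1 (HALA).** Choose $\lambda^{\nu,0}>0$, $\rho_{\nu,0}>0$, $\sigma_\nu\in(0,1)$, $\tau_\nu>1$ and tolerances $\epsilon_k\to0$. For $k=1,2,\dots$:

1. Find $x^k\in C$ such that, for every $\nu$,
$$\operatorname{dist}\bigl(0,\nabla_{x^\nu}L_H^\nu(x^k,\lambda^{\nu,k-1};\rho_{\nu,k-1})+N_{C_\nu}(x^{\nu,k})\bigr)\le\epsilon_k.$$
2. Set $\lambda_i^{\nu,k}=\lambda_i^{\nu,k-1}\,h\bigl(\rho_{\nu,k-1}\lambda_i^{\nu,k-1}g_i^\nu(x^k)\bigr)$.
3. Set $V_k^\nu=\rho_{\nu,k-1}^{-1}\max_i\bigl|\varphi\bigl(\rho_{\nu,k-1}\lambda_i^{\nu,k}g_i^\nu(x^k)\bigr)\bigr|$. If $k=1$ or $V_k^\nu\le\sigma_\nu V_{k-1}^\nu$, keep $\rho_{\nu,k}=\rho_{\nu,k-1}$. Otherwise choose $\rho_{\nu,k}\ge\tau_\nu\rho_{\nu,k-1}$.

We assume that the algorithm generates an infinite sequence.

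All arguments concern one player at a time. We therefore fix $\nu$ and drop it from the notation, writing
$$x=(y,p)=(x^\nu,x^{-\nu}),\qquad Y=C_\nu,\qquad \nabla=\nabla_{x^\nu}.$$
We may assume $m=m_\nu\ge1$. All multipliers are positive, and Steps 1 and 2 give

$$\nabla f(x^k)+\sum_{i=1}^m\lambda_i^k\nabla g_i(x^k)+\eta^k\to0\quad\text{for some }\eta^k\in N_Y(y^k). \tag{1}$$

Define

$$t_i^k=\rho_{k-1}\lambda_i^{k-1}g_i(x^k),\qquad \theta_i^k=t_i^kh(t_i^k)=\rho_{k-1}\lambda_i^kg_i(x^k),\qquad W_k=\max_i|\theta_i^k|.$$

**Lemma 2.1.** *For all $t\in\mathbb R$ we have $1/h(t)\ge1-t$. For all $k\ge1$ and all $i$,*

$$\log\frac{\lambda_i^k}{\lambda_i^{k-1}}\le\theta_i^k,\qquad \theta_i^k>-\frac12,\qquad \frac12W_k\le\rho_{k-1}V_k\le2W_k. \tag{2}$$

*Proof.* Since $1/h(t)=1+t^2-t\sqrt{1+t^2}$, we have
$$1/h(t)-(1-t)=t\bigl(1+t-\sqrt{1+t^2}\bigr)\ge0.$$
Hence $\log h(t)\le h(t)-1\le th(t)$, which is the first inequality in (2). For $t<0$ we have $1/h(t)\ge1+2t^2>2|t|$, which gives the second. Finally, $\varphi(0)=0$ and $1/2\le\varphi'\le2$ on $[-1/2,\infty)$, so $|\theta|/2\le|\varphi(\theta)|\le2|\theta|$ on that interval. □

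## 3 Quasinormality and a complementarity estimate

**Definition 3.1.** The player is *quasinormal* at a point $\bar x=(\bar y,\bar p)\in C$, feasible or not, if there is no $\mu\in\mathbb R_+^m\setminus\{0\}$ such that

- $0\in\sum_i\mu_i\nabla g_i(\bar x)+N_Y(\bar y)$, and
- some sequence $w^l\to\bar x$ in $C$ satisfies $g_i(w^l)>0$ for all $l$ and all $i$ with $\mu_i>0$.

We say that *GNEP-QN* holds at $\bar x$ if every player is quasinormal there.

At feasible points this is the usual condition [7, 12]. We include the normal cone, as the proof of [12, Theorem 4.3] does. Strong quasinormality excludes $\mu$ even when the sequence $\{w^l\}$ is allowed to depend on $i$, and it is much more restrictive.

**Example 3.1.** Let $N=1$, $Y=\mathbb R^2$, $f=-y_2$, $g_1=y_1$ and $g_2=-y_1-y_2^2$. At the origin, the first requirement of Definition 3.1 forces $\mu_1=\mu_2$. Since $g_1+g_2\le0$, quasinormality holds. Strong quasinormality fails, because each constraint is violated arbitrarily near the origin.

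The points $(0,-1/l)$ with multipliers $(l/2,l/2)$ form a CAKKT sequence, but the origin is not a KKT point. So both regularity conditions of [12, Theorem 6.1] fail. The results of [12] do not exclude convergence of HALA to the origin, whereas Theorem 4.1 below does.

We use the following smoothness assumption.

**Assumption R.** There is $\alpha\in(0,1]$ such that each bounded subset of $\mathbb R^n$ admits a constant $L$ with the following properties, for all $(y,p)$ and $(z,p)$ in that subset:

- $\|\nabla g_i(z,p)-\nabla g_i(y,p)\|\le L\|z-y\|^\alpha$ for all $i$;
- $\langle\eta,z-y\rangle\le L\|\eta\|\,\|z-y\|^{1+\alpha}$ whenever $y,z\in Y$ and $\eta\in N_Y(y)$.

The second property holds if $Y$ is convex and, more generally, if $Y$ is prox-regular. Nothing beyond $C^1$ is required of $f$.

For the rest of this section, $K\subset C$ is a nonempty compact set, and the player is quasinormal at every point of $K$.

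**Lemma 3.1.** *There are $r\in(0,1]$ and $\kappa>0$ with the following property. Let $x=(y,p)\in C$ satisfy $\operatorname{dist}(x,K)\le2r$, let $\eta\in N_Y(y)$, and let $\mu\ge0$ satisfy $\mu_i=0$ whenever $g_i(x)\le0$. Then*
$$\|\mu\|_\infty\le\kappa\Bigl\|\sum_i\mu_i\nabla g_i(x)+\eta\Bigr\|.$$

*Proof.* Otherwise there are such triples $(w^l,\eta^l,\mu^l)$ with $\operatorname{dist}(w^l,K)\to0$, $\|\mu^l\|_\infty=1$ and $\sum_i\mu_i^l\nabla g_i(w^l)+\eta^l\to0$. Along a subsequence, $w^l\to\bar x\in K$, $\mu^l\to\mu\ne0$ and $\eta^l\to\eta\in N_Y(\bar y)$. If $\mu_i>0$, then $\mu_i^l>0$ and hence $g_i(w^l)>0$ for large $l$. This contradicts quasinormality at $\bar x$. □

The next lemma concerns a group of large multipliers whose gradients almost cancel. Their constraints may have either sign. Part (a) says that the weighted violation of the group can barely exceed its weighted slack. Part (b) replaces the group by smaller multipliers at a nearby point.

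**Lemma 3.2.** *Under Assumption R there is $\Gamma\ge1$ with the following property. Let $x=(y,p)\in C$ satisfy $\operatorname{dist}(x,K)\le r$ and let $\eta\in N_Y(y)$. Let $I\subset\{1,\dots,m\}$ be nonempty, and let $\mu_i>0$ for $i\in I$. Put*

$$v=\sum_{i\in I}\mu_i\nabla g_i(x)+\eta,\qquad P=\sum_{i\in I}\mu_ig_i(x)^+,\qquad E=\sum_{i\in I}\mu_ig_i(x)^-,\qquad M=\max_{i\in I}\mu_i.$$

*Take any $\beta>E$, and put*

$$\Delta=(M\beta^\alpha)^{1/(1+\alpha)},\qquad \zeta=\frac{\Gamma(\|v\|+\Delta)}{\min_{i\in I}\mu_i}.$$

*If $\zeta\le1/2$, then:*

*(a) $P-E\le2\zeta E$;*

*(b) there are $z\in Y$, $\tilde\eta\in N_Y(z)$ and $\tilde\mu\in\mathbb R_+^I$ such that*

$$\|z-y\|^\alpha\le\frac{\Gamma\Delta}{M},\qquad \|\tilde\mu\|_\infty\le\Gamma(\|v\|+\Delta),\qquad \Bigl\|\sum_{i\in I}\tilde\mu_i\nabla g_i(z,p)+\tilde\eta-v\Bigr\|\le\Gamma\Delta.$$

*Proof.* Fix a ball that contains all points within distance $2r$ of $K$. Let $L$ be the constant of Assumption R for this ball, and let $G$ bound all $\|\nabla g_i\|$ on it. Set

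$$B=1+mL+L(1+mG),\qquad \Gamma=\max\{8B,\ 10\kappa B,\ 2r^{-\alpha}\},\qquad A=BM.$$

From $\zeta\le1/2$ we get $\|v\|+\Delta\le r^\alpha M/4$. In particular, $\|\eta\|\le(1+mG)M$. Assumption R then gives

$$\sum_{i\in I}\mu_ig_i(z,p)\ge P-E+\langle v,z-y\rangle-A\|z-y\|^{1+\alpha}\qquad\forall z\in Y\cap\mathbb B_r(y). \tag{3}$$

Take $s\in(0,1]$, and take $\delta>0$ with $E+mM\delta\le\beta$. Define $H$ by $H(0)=0$ and $H'(t)=\min\{1,t^+/\delta\}$, so that $(t-\delta)^+\le H(t)\le t^+$. Let $z$ minimize the $C^1$ function

$$\Psi(z)=s\sum_{i\in I}\mu_iH(g_i(z,p))-\langle v,z-y\rangle+2A\|z-y\|^{1+\alpha}$$

over $Y\cap\mathbb B_r(y)$, and put $d=\|z-y\|$. By (3),

$$sP\ge\Psi(y)\ge\Psi(z)\ge s(P-E-mM\delta)-(1-s)\|v\|d+Ad^{1+\alpha}.$$

Thus $Ad^{1+\alpha}\le(1-s)\|v\|d+\beta$. It follows that $Ad^\alpha\le2(1-s)\|v\|$ or $Ad^{1+\alpha}\le2\beta$. In either case,

$$Ad^\alpha\le2(1-s)\|v\|+2B\Delta. \tag{4}$$

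Hence $d^\alpha\le2(\|v\|+\Delta)/M<r^\alpha$, so $z$ is a local minimizer of $\Psi$ on $Y$. Put $\tilde\mu_i=s\mu_iH'(g_i(z,p))$. The optimality condition provides $\tilde\eta\in N_Y(z)$ with

$$\Bigl\|\sum_{i\in I}\tilde\mu_i\nabla g_i(z,p)+\tilde\eta-v\Bigr\|=2(1+\alpha)Ad^\alpha\le8(1-s)\|v\|+8B\Delta. \tag{5}$$

Now $\tilde\mu_i=0$ whenever $g_i(z,p)\le0$. Lemma 3.1 therefore applies at $(z,p)$ and yields

$$\|\tilde\mu\|_\infty\le\kappa(9\|v\|+8B\Delta)<\Gamma(\|v\|+\Delta)=\zeta\min_{i\in I}\mu_i. \tag{6}$$

For $s=1$, the estimates (4)–(6) give (b).

For $s=\zeta$, estimate (6) forces $H'(g_i(z,p))<1$, that is, $g_i(z,p)<\delta$ for all $i\in I$. Using (3) and $H\ge0$, we obtain

$$P-E\le mM\delta-\langle v,z-y\rangle+Ad^{1+\alpha}\le mM\delta+\Psi(z)\le mM\delta+\zeta P.$$

Letting $\delta\downarrow0$ gives $P-E\le\zeta P$. Hence $P\le2E$, and (a) follows. □

## 4 Convergence analysis of the HALA method

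We begin with a statement that requires neither a constraint qualification nor a limit point.

**Proposition 4.1.** *We have $\lambda_i^kg_i(x^k)^-\to0$ for every $i$. If $\{\rho_k\}$ is bounded, then so is $\{\lambda^k\}$.*

*Proof.* If $\rho_k\to\infty$, then (2) gives $\lambda_i^kg_i(x^k)^-\le1/(2\rho_{k-1})\to0$. Otherwise $\rho_k$ is eventually constant, so $V_k\le\sigma V_{k-1}$ for large $k$. By (2), $\sum_kW_k<\infty$. Hence $\lambda_i^kg_i(x^k)\to0$, and $\log\lambda_i^k\le\log\lambda_i^0+\sum_lW_l$ is bounded above. □

### 4.1 On the growth of the multipliers

To apply Lemma 3.2, we need a group of multipliers that is well separated from the smaller ones. This group changes with $k$, so we use a potential function that selects it. Put

$$\gamma=\frac{\alpha}{m(1+\alpha)},\qquad a_0=0,\qquad a_j=\sum_{l=0}^{j-1}(1-l\gamma)\quad(1\le j\le m).$$

Note that $1-m\gamma=1/(1+\alpha)$, and that $a_j\ge a_1=1$ for $j\ge1$. For $\lambda>0$ define

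$$R(\lambda)=\max_{\emptyset\ne I\subset\{1,\dots,m\}}\Bigl(\prod_{i\in I}\lambda_i\Bigr)^{1/a_{|I|}}.$$

**Lemma 4.1.** *Let $I$ attain the maximum $R=R(\lambda)$, and let $j=|I|$. Then*

$$\|\lambda\|_\infty\le R,\qquad \lambda_i\ge R^{1-(j-1)\gamma}\quad(i\in I),\qquad \lambda_i\le R^{1-j\gamma}\quad(i\notin I).$$

*Proof.* We have $\prod_{i\in J}\lambda_i\le R^{a_{|J|}}$ for every $J$, including $J=\emptyset$, with equality for $J=I$. Take $J=\{i\}$, $J=I\setminus\{i\}$ and $J=I\cup\{i\}$ in turn. □

**Proposition 4.2.** *Suppose that Assumption R holds, that $\{x^k\}$ is bounded, and that the player is quasinormal at every limit point of $\{x^k\}$. Then*

$$\|\lambda^k\|_\infty^\gamma\le c\,\min\bigl\{k,\ \log^2(3+\rho_{k-1})\bigr\}\qquad\forall k\ge1.$$

*Proof.* Let $K$ be the set of limit points. It is compact, and $\operatorname{dist}(x^k,K)\le r$ for all $k\ge k_0$, for some $k_0\ge1$. Put

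$$R_k=R(\lambda^k),\qquad \omega_k=\min\{1,W_k\},\qquad S_k=\sum_{l=1}^k\omega_l.$$

*Step 1: we show that $R_k^\gamma\le c(1+S_k)$.* Let $k\ge k_0$ with $R_k\ge1$. Let $I$ attain the maximum in $R(\lambda^k)$, and let $j=|I|$. Consider the data of Lemma 3.2 for $x=x^k$, $\eta=\eta^k$, $\mu_i=\lambda_i^k$ and $\beta=m/\rho_0$. We have $\beta>E$ by (2). By (1) and Lemma 4.1,

$$\|v\|\le c\Bigl(1+\sum_{i\notin I}\lambda_i^k\Bigr)\le cR_k^{1-j\gamma},\qquad \Delta\le cR_k^{1-m\gamma}\le cR_k^{1-j\gamma}.$$

Since $\min_{i\in I}\lambda_i^k\ge R_k^{1-(j-1)\gamma}$, there is a constant $c_1\ge1$ such that $\zeta\le c_1R_k^{-\gamma}$.

Suppose that $R_k^\gamma\ge2c_1$. Then Lemma 3.2(a) applies. Since $(\theta_i^k)^-\le\omega_k$, it gives

$$\sum_{i\in I}\theta_i^k=\rho_{k-1}(P-E)\le2\zeta\rho_{k-1}E\le2mc_1R_k^{-\gamma}\omega_k.$$

The set $I$ is also a candidate in the maximum defining $R_{k-1}$. So (2) and $a_j\ge1$ yield

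$$\log\frac{R_k}{R_{k-1}}\le\frac1{a_j}\sum_{i\in I}\log\frac{\lambda_i^k}{\lambda_i^{k-1}}\le2mc_1R_k^{-\gamma}\omega_k.$$

The inequality $1-1/u\le\log u$, with $u=(R_k/R_{k-1})^\gamma$, turns this into $R_k^\gamma-R_{k-1}^\gamma\le2m\gamma c_1\omega_k$. Therefore, for every $k\ge k_0$,

$$R_k^\gamma\le\max\bigl\{2c_1,\ R_{k-1}^\gamma+2m\gamma c_1\omega_k\bigr\}.$$

Induction now gives

$$\|\lambda^k\|_\infty^\gamma\le R_k^\gamma\le c(1+S_k)\qquad\forall k\ge1. \tag{7}$$

*Step 2: we bound $S_k$.* Clearly $S_k\le k$. Put $\ell_k=\log(3+\rho_{k-1})\ge1$. Split $\{1,\dots,k\}$ into the maximal intervals on which $l\mapsto\rho_{l-1}$ is constant. Each increase multiplies the penalty parameter by at least $\tau$, so there are at most $c\ell_k$ intervals.

Let $\{l_0,\dots,l_1\}$ be one of them. For $l_0<l<l_1$ we have $\rho_l=\rho_{l-1}$ and $l\ge2$, so $V_l\le\sigma V_{l-1}$. By (2), $W_l\le4\sigma^{l-l_0}W_{l_0}$ for $l_0\le l<l_1$. Consequently,

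$$\sum_{l=l_0}^{l_1}\omega_l\le1+\sum_{q\ge0}\min\{1,4\sigma^qW_{l_0}\}\le c\log(3+W_{l_0}).$$

By (7) and the boundedness of $\{x^k\}$, we have $W_{l_0}\le c\rho_{k-1}(1+S_k)^{1/\gamma}$. Summing over the intervals gives

$$S_k\le c\ell_k\bigl(\ell_k+\log(1+S_k)\bigr)\le c\ell_k^2+c\ell_k\sqrt{S_k}.$$

Hence $S_k\le c\ell_k^2$, and (7) completes the proof. □

### 4.2 On the feasibility of the HALA method

**Proposition 4.3.** *Suppose that Assumption R holds, that $x^k\to\bar x$, and that the player is quasinormal at $\bar x$. Then $g_i(\bar x)\le0$ for all $i$.*

*Proof.* Suppose that $g_i(\bar x)>0$. Then $t_i^k>0$ for large $k$, so $\lambda_i^k$ is eventually increasing. Hence $t_i^k\ge\bar t$ for some $\bar t>0$ and all large $k$, and $\lambda_i^k\ge c\,h(\bar t)^k$ with $h(\bar t)>1$. This contradicts the polynomial bound of Proposition 4.2. □

### 4.3 On the optimality of the HALA method

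**Proposition 4.4.** *Let $x^k\to\bar x$ along an infinite index set $\mathcal N$, with $g_i(\bar x)\le0$ for all $i$. Suppose that one of the following holds:*

*(i) $\{\lambda^k\}_{k\in\mathcal N}$ is bounded;*

*(ii) Assumption R holds, the player is quasinormal at $\bar x$, and $\|\lambda^k\|_\infty/\rho_{k-1}^\alpha\to0$ along $\mathcal N$.*

*Then the player's KKT conditions hold at $\bar x$, and $\lambda_i^kg_i(x^k)\to0$ along $\mathcal N$ for all $i$.*

*Proof.* It suffices to prove both claims along some subsequence of an arbitrary subsequence of $\mathcal N$. We may thus assume that $\lambda_i^k\to\infty$ for $i$ in some set $I$, and that $\lambda_i^k\to\bar\lambda_i<\infty$ for $i\notin I$. Proposition 4.1 and feasibility give

$$g_i(\bar x)=0\quad(i\in I),\qquad \bar\lambda_ig_i(\bar x)=0\quad(i\notin I). \tag{8}$$

By (1),

$$v^k:=\sum_{i\in I}\lambda_i^k\nabla g_i(x^k)+\eta^k\ \to\ \bar v:=-\nabla f(\bar x)-\sum_{i\notin I}\bar\lambda_i\nabla g_i(\bar x).$$

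If $I=\emptyset$, then $\bar v\in N_Y(\bar y)$, and both claims follow from (8).

If $I\ne\emptyset$, then (ii) holds. Apply Lemma 3.2 with $K=\{\bar x\}$, $x=x^k$, $\eta=\eta^k$, $\mu_i=\lambda_i^k$ and $\beta=m/\rho_{k-1}$. Here
$$\Delta_k^{1+\alpha}\le m^\alpha\|\lambda^k\|_\infty/\rho_{k-1}^\alpha\to0,$$
the vectors $v^k$ are bounded, and $\min_{i\in I}\lambda_i^k\to\infty$. So $\zeta_k\to0$, and the lemma applies for large $k$.

Part (a) gives $P_k\le2E_k$, and $E_k\to0$ by Proposition 4.1. Together with (8), this shows that $\lambda_i^kg_i(x^k)\to0$ for all $i$.

Part (b) gives points $z^k\to\bar y$, bounded vectors $\tilde\mu^k\ge0$ and normals $\tilde\eta^k\in N_Y(z^k)$ such that
$$\sum_{i\in I}\tilde\mu_i^k\nabla g_i(z^k,p^k)+\tilde\eta^k\to\bar v.$$
The normals are then bounded as well. Passing to a further subsequence, we find $\bar v\in\sum_{i\in I}\bar\mu_i\nabla g_i(\bar x)+N_Y(\bar y)$ for some $\bar\mu\ge0$. In view of (8), these are the KKT conditions. □

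We can now state the main result, restoring the index of the player.

**Theorem 4.1.** *Let $\{x^k\}$ be generated by Algorithm 1.*

1. *Every feasible limit point is an AGP-GNEP point. It is a KKT point if AGP-GNEP regularity holds there, or if all penalty parameters stay bounded.*

2. *Suppose that every player satisfies Assumption R with exponent $\alpha$, that $\{x^k\}$ is bounded, and that GNEP-QN holds at each of its limit points. Then:*

   *(a) for every $\nu$ and every $k\ge1$,*
   $$\|\lambda^{\nu,k}\|_\infty\le c\,\min\bigl\{k,\ \log^2(3+\rho_{\nu,k-1})\bigr\}^{m_\nu(1+\alpha)/\alpha};$$

   *(b) every feasible limit point is a KKT point, and every subsequence converging to it is a CAKKT-GNEP sequence with the multipliers of the algorithm;*

   *(c) if $\{x^k\}$ converges, its limit is feasible and is a KKT point.*

*Proof.* Item 1 follows from (1), Proposition 4.1 and Proposition 4.4(i). Item 2(a) is Proposition 4.2.

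For item 2(b), fix $\nu$. If $\{\rho_{\nu,k}\}$ is bounded, then so is $\{\lambda^{\nu,k}\}$, and Proposition 4.4(i) applies. Otherwise $\rho_{\nu,k}\to\infty$. Then 2(a) gives $\|\lambda^{\nu,k}\|_\infty/\rho_{\nu,k-1}^\alpha\to0$, and Proposition 4.4(ii) applies.

Item 2(c) follows from Proposition 4.3 and 2(b). □

**Remark 4.1.** For a convergent sequence, which is the setting of [12], item 2 needs only Assumption R and GNEP-QN at the limit. Item 2(b) also shows that the stopping test of [12, Section 8], based on feasibility, stationarity and complementarity, is met after finitely many iterations whenever a feasible limit point exists.

## 5 On the sharpness of the convergence theorem

In all examples the abstract sets are whole spaces and $\epsilon_k=0$. A penalty increase means $\rho_k=\tau\rho_{k-1}$. The parameters $\sigma$, $\tau$ and $\rho_0$ are arbitrary, except that Example 5.4 takes $\tau<2$. We fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ near $0$ and vanishes outside $(-1,1)$.

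**Example 5.1 (the multipliers can grow like a power of $\log\rho_k$).** Player 1 controls $y\in\mathbb R$ and has

$$f=p_2y,\qquad g_1=y,\qquad g_2=-(1+p_1)y.$$

Player 2 controls $p\in\mathbb R^2$, with a constant objective and no constraints. GNEP-QN holds at the origin, since both gradients are nonzero there and $g_1,g_2$ are never both positive nearby.

Fix $b\in(0,1/2)$ and a large integer $k_0$. Write $j=k+k_0$ and prescribe

$$\lambda_1^k=j^b\exp\bigl((-1)^jj^{-1/2}\bigr),\qquad \lambda_2^k=j^b\exp\bigl(-(-1)^jj^{-1/2}\bigr),\qquad t_i^k=h^{-1}\bigl(\lambda_i^k/\lambda_i^{k-1}\bigr).$$

Since $h(t)=1+t+O(t^3)$,

$$t_1^k=2(-1)^jj^{-1/2}+O(1/j),\qquad t_2^k=-2(-1)^jj^{-1/2}+O(1/j).$$

The numbers
$$\rho_{k-1}V_k=\max_i\bigl|\varphi\bigl(t_i^kh(t_i^k)\bigr)\bigr|=2j^{-1/2}+O(1/j)$$
are thus prescribed, and Step 3 determines $\{\rho_k\}$ recursively. For $k_0$ large, $\rho_{k-1}=\rho_{k-2}$ implies $V_k>\sigma V_{k-1}$. Hence $\tau\rho_{k-2}\le\rho_k\le\tau^2\rho_{k-2}$ for $k\ge2$. Now define

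$$y^k=\frac{t_1^k}{\rho_{k-1}\lambda_1^{k-1}},\qquad 1+p_1^k=-\frac{t_2^k\lambda_1^{k-1}}{t_1^k\lambda_2^{k-1}},\qquad p_2^k=(1+p_1^k)\lambda_2^k-\lambda_1^k.$$

The first two formulas give $\rho_{k-1}\lambda_i^{k-1}g_i(x^k)=t_i^k$, so Step 2 produces the prescribed multipliers. The third is the stationarity condition of Step 1. The subproblem is convex in $y$, so $x^k$ is an exact equilibrium of the penalized game.

We have $y^k\to0$, $p_1^k=O(j^{-1/2})$ and $p_2^k=O(j^{b-1/2})$, so $x^k\to0$. Nevertheless,
$$\|\lambda^k\|_\infty\ge k^b\ge c\log^b(3+\rho_{k-1}).$$

**Example 5.2 ($C^1$ constraints are not enough).** Let $u_k$ be the number $y^k$ of Example 5.1, and keep $p^k$, $\lambda^k$ and $\rho_k$. The signs of $u_k$ alternate. For $k_0$ large we have $\lambda_1^k\ge1$ and $|u_{k+2}|\le\tau^{-1/2}|u_k|$.

Choose $\delta\in(0,1/3)$ with $(1+\delta)\tau^{-1/2}<1-\delta$, and put $r_k=\delta|u_k|$. The squares
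$$Q_k=[u_k-r_k,u_k+r_k]\times[-r_k,r_k]$$
are disjoint and accumulate only at the origin. For $y\in\mathbb R^2$ define

$$\psi(y)=\sum_{k\ge1}\frac{y_2}{\lambda_1^k}\,\chi\Bigl(\frac{y_1-u_k}{r_k}\Bigr)\chi\Bigl(\frac{y_2}{r_k}\Bigr).$$

On $Q_k$ we have $|\psi(y)|\le|y_1|/(2\lambda_1^k)$ and $\|\nabla\psi(y)\|\le c/\lambda_1^k$. Since $\lambda_1^k\to\infty$, the function $\psi$ is $C^1$ and $\nabla\psi(0)=0$.

Let player 1 now have

$$f=p_2y_1-y_2,\qquad g_1=y_1+\psi(y),\qquad g_2=-(1+p_1)y_1.$$

The function $g_1$ has the sign of $y_1$, so GNEP-QN holds at the origin as before. At $(u_k,0)$ we have $\psi=0$ and $\nabla\psi=(0,1/\lambda_1^k)$. Hence $x^k=((u_k,0),p^k)$ is a run of Algorithm 1. It converges to the origin, which is not a KKT point: there $\nabla f=(0,-1)$, while the constraint gradients are $(\pm1,0)$.

**Example 5.3 (an error bound is not enough).** Let $N=1$, $y\in\mathbb R^2$, $f=-y_2$, $g_1=y_1$ and $g_2=-y_1$. We construct a third constraint. For $k\ge1$ prescribe

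$$V_k=\sigma^{\,k-(\lfloor\sqrt k\rfloor+1)^2},\qquad \rho_k=\rho_0\tau^{\lfloor\sqrt k\rfloor-1}.$$

These sequences obey Step 3, since for $k\ge2$ the test fails exactly when $k$ is a square. Moreover, $1\le V_k\le\sigma^{-3\sqrt k}$.

Let $u_k=\delta\tau^{-2\sqrt k}$, where $\delta\in(0,1/4]$ is so small that $\sum_k\rho_{k-1}u_k\le1/2$. Take $x^k=(u_k,0)$ and $\lambda^0=(1,1,1)$, and compute $\lambda_1^k$ and $\lambda_2^k$ by Step 2. Then $\lambda_2^k\le1$. Lemma 2.1 gives $1/\lambda_1^k\ge1/\lambda_1^{k-1}-\rho_{k-1}u_k$, so $\lambda_1^k\le2$. The first two constraints therefore contribute at most $4u_k\le1$ to the maximum in Step 3.

Define positive numbers $\theta_k$, $t_k$ and $\lambda_3^k$ by

$$\varphi(\theta_k)=\rho_{k-1}V_k,\qquad t_kh(t_k)=\theta_k,\qquad \lambda_3^k=\lambda_3^{k-1}h(t_k).$$

Then $\theta_k/\rho_{k-1}\le2V_k$. Also $t_k\to\infty$, so $\lambda_3^k\ge c(3/2)^k$. With $r_k=(u_k-u_{k+1})/3\ge e^{-c\sqrt k}$, put

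$$g_3(y)=\sum_{k\ge1}\frac1{\lambda_3^k}\,\chi\Bigl(\frac{y_1-u_k}{r_k}\Bigr)\Bigl[\frac{\theta_k}{\rho_{k-1}}+(\lambda_2^k-\lambda_1^k)(y_1-u_k)+y_2\Bigr].$$

Because $\{u_k\}$ is positive, decreasing and convex, the terms have disjoint supports in $\{y_1>0\}$. On bounded sets, each fixed derivative of the $k$-th term is $O\bigl((2/3)^ke^{c\sqrt k}\bigr)$. So $g_3$ is $C^\infty$ and vanishes for $y_1\le0$.

By construction,
$$\rho_{k-1}\lambda_3^{k-1}g_3(x^k)=t_k,\qquad \nabla f+\sum_i\lambda_i^k\nabla g_i(x^k)=0,$$
and Step 3 produces the prescribed $V_k$. Thus $\{x^k\}$ is a run of Algorithm 1 that converges to the origin.

The feasible set is $\Omega=\{y_1=0\}$, and the global error bound $\operatorname{dist}(y,\Omega)\le\max_ig_i(y)^+$ holds. Yet the origin is not a KKT point, because $\nabla g_3(0)=0$. By [2], it cannot be a limit point of the safeguarded quadratic method.

**Example 5.4 (quasinormality at one limit point is not enough).** Let $\tau<2$ and $N=n=m=1$. Take smooth functions with $f=-y$ and $g=-y^2$ on $[-1,1]$, and with $f=0$ and $g=1$ near $y=2$.

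The point $2$ is stationary for every subproblem. While the iterates stay there, $\lambda$ is multiplied by factors tending to $2$, and $\rho$ by at most $\tau$. So for any $q\ge2$ we eventually have $\lambda\ge\max\{1,q\rho\}$.

On $[-1,1]$, the derivative of the subproblem is $-1-2y\lambda h(-\rho\lambda y^2)$. It is negative at $0$ and, for such $\lambda$, positive at $-1/\lambda$. Take a zero in between as the next iterate, return to $2$, and repeat with $q+1$.

The resulting bounded run has the feasible limit point $0$. Quasinormality holds there, since no nearby point is infeasible, but $0$ is not a KKT point.

## 6 Conclusions and remarks

Under Assumption R, for bounded runs whose limit points are all quasinormal, the feasible limit points of HALA are KKT points, with no change to the algorithm. The multipliers may diverge, but too slowly to affect the limit. The extra smoothness is not required by the strong quasinormality result [12, Proposition 6.8]. Example 5.2 shows that it cannot simply be omitted under ordinary quasinormality. Example 5.3 shows that, unlike the safeguarded method, HALA can converge to a non-KKT point under an error bound.

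Two points remain unsettled. Theorem 4.1 does not assert that a bounded, nonconvergent run has a feasible limit point. Also, the best power of $\log\rho_k$ in the multiplier bound is unknown: it is at least $1/2$ by Example 5.1, and at most $2m_\nu(1+\alpha)/\alpha$.
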